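# How Much Pre-training Is Necessary to Discover a Small Subnetwork?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe et al. showed that logarithmically many gradient descent iterations suffice before a wide two-layer network can be pruned to $k$ neurons by greedy forward selection. Their guarantee needs $k$ to be much larger than the number of examples $m$, whereas their experiments use the cross-entropy loss and $k\ll m$. We prove that the guarantee cannot be extended to that regime, and we find the threshold that replaces it. For orthonormal inputs, arbitrary binary labels and polynomially large width $N$, the dense network classifies the data after one iteration. Yet the first good subnetwork with $k$ neurons appears only after
$$\exp\Big((C+o(1))\,\frac{N\sqrt m\,\log(m/k)}{k\log(N/k)}\Big)$$
iterations, where $C$ is explicit. The lower bound covers every neuron pruning method, even if the output layer is refitted. We also determine the exponent of the smallest training error below the threshold. Finally, we show that greedy forward selection remains no better than the zero function long after the threshold has passed.

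## 1 Introduction

The cost of pruning a neural network is dominated by the training of the dense model. Work on lottery tickets [3] and early-bird tickets [4] suggests that most of this training can be skipped, because good subnetworks appear soon after it begins.

Wolfe, Liao, Wang, Kim and Kyrillidis [1] gave a theorem to this effect. They pre-train a two-layer network of width $N$ on $m$ examples with the square loss and prune it by greedy forward selection [2]. After $O(\log k)$ iterations, up to a condition number, a subnetwork with $k$ neurons has loss $O(\sqrt N\log k/k)$. They conclude that the required pre-training grows logarithmically with $m$ and does not depend on $N$.

This bound is informative only for $k\gtrsim\sqrt N$, and $N$ is at least of order $m^4$. The subnetwork therefore has far more neurons than there are examples. The experiments in [1] concern the opposite case: they use the cross-entropy loss and keep 200 neurons for up to 50,000 examples.

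We ask how far the guarantee extends toward that case, and find that it breaks down near $k=m$. For general inputs with random labels and $k=o(m/\log m)$, square-loss pre-training never produces a good subnetwork, and cross-entropy pre-training needs more than $e^{\sqrt N}$ iterations (Theorem 1). For orthonormal inputs we obtain the exact answer. *Under the cross-entropy loss, good subnetworks with $k$ neurons first appear after $(t^\star)^{1+o(1)}$ iterations, where*
$$\log t^\star=\frac v\nu\cdot\frac{N\sqrt m}{k}\cdot\frac{\log(m/k)}{\log(N/k)} \tag{1}$$
and $v,\nu$ are two moments of the activation (Theorem 3). Greedy forward selection needs much longer still (Theorem 4).

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and scalar functions act entrywise. We write $\mathbf z_-$ for the negative part of $\mathbf z$, and $\mathbf e=(1,\dots,1)/\sqrt m$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability $1-o(1)$. The positive constants $c,C$ may change from line to line and depend only on $\sigma$ and $\omega_a$ below. Asymptotic notation may depend on all fixed parameters, but it is uniform over times, neurons and subnetworks.

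**Network Parameterization.** As in [1], the dense network and the subnetwork indexed by a multiset $\mathcal S$ of neurons are
$$f(\mathbf x,\Theta)=\sum_{i=1}^N b_i\,\sigma(\mathbf a_i^\top\mathbf x),\qquad f_{\mathcal S}(\mathbf x,\Theta)=\frac N{|\mathcal S|}\sum_{i\in\mathcal S}b_i\,\sigma(\mathbf a_i^\top\mathbf x).$$

**Assumption 1** (Neural Network). *The activation $\sigma$ is odd, nonconstant and $C^2$, with $|\sigma|\le1$ and $|\sigma'|,|\sigma''|\le\delta$. The initial weights are independent, with $\mathbf a_i\sim\mathcal N(0,\omega_a^2\mathbf I)$ for a fixed $\omega_a>0$, and $b_i\sim\mathcal N(0,\omega_b^2)$ for some $\omega_b\le m^{-1/2}N^{-3/4}$. The width satisfies $m^{C_0}\le N\le m^{C_1}$, where $C_0=C_0(\sigma,\omega_a)$ is sufficiently large and $C_1$ is any constant.*

The function $\tanh$ qualifies, and the bound on $\omega_b$ is the one used in the proof of [1, Lemma 3]. With $Z\sim\mathcal N(0,\omega_a^2)$, the constants in (1) are
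$$v=\mathbb E\,\sigma(Z)^2,\qquad \nu=\big(\mathbb E\,\sigma'(Z)^2\big)^{1/2}.$$

**The Dataset.** Both layers are pre-trained on $\{(\mathbf x_j,y_j)\}_{j=1}^m$ by gradient descent, $\Theta_{t+1}=\Theta_t-\eta\nabla\mathcal L[f(\cdot,\Theta_t)]$. Unless stated otherwise, $\mathcal L$ is the cross-entropy loss
$$\mathcal L[f]=\sum_{j=1}^m\log\big(1+e^{-y_jf(\mathbf x_j)}\big).$$
Example $j$ is *misclassified* if $y_jf(\mathbf x_j)\le0$. All results except Theorem 1 use both Assumption 1 and the following assumption.

**Assumption 2** (Data and Step Size). *The inputs are orthonormal, the labels $y_j\in\{\pm1\}$ are arbitrary, and $\eta=\eta_0/N$ for a sufficiently small constant $\eta_0>0$.*

This step size has the order prescribed in [1]. A single suitably chosen neuron, with $\mathbf a$ proportional to $\sum_jy_j\mathbf x_j$, fits such a dataset. Small networks therefore have enough capacity, and the question is when pre-training produces one.

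## 2 Pruning in the space of margins

Under Assumption 2, put $u_{ij}=y_j\mathbf a_i^\top\mathbf x_j$ and identify neuron $i$ with $\boldsymbol\theta_i=(b_i,\mathbf u_i)\in\mathbb R^{1+m}$. The initial values of the $u_{ij}$ are independent copies of $Z$. We denote them by $Z_{ij}$ and write $\mathbf Z_i=(Z_{ij})_{j}$.

Since $\sigma$ is odd, the vector of margins $y_jf(\mathbf x_j,\Theta)$ is $\mathbf f=\sum_ib_i\sigma(\mathbf u_i)$. With $g_j=1/(1+e^{f_j})$, one iteration of gradient descent reads
$$b_i\leftarrow b_i+\eta\langle\mathbf g,\sigma(\mathbf u_i)\rangle,\qquad u_{ij}\leftarrow u_{ij}+\eta\,g_j\,b_i\,\sigma'(u_{ij}). \tag{2}$$
The labels no longer appear, which is why they can be arbitrary.

Let $\boldsymbol\Phi_i=Nb_i\sigma(\mathbf u_i)$ and $\ell(\mathbf z)=\sum_j\log(1+e^{-z_j})$. The margin vector of a subnetwork is the average of its $\boldsymbol\Phi_i$. Greedy forward selection [1, 2] starts from $\mathbf z_0=0$ and iterates
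$$i_r\in\arg\min_{i\in[N]}\ \ell\Big(\frac{\mathbf z_{r-1}+\boldsymbol\Phi_i}{r}\Big),\qquad \mathbf z_r=\mathbf z_{r-1}+\boldsymbol\Phi_{i_r}. \tag{3}$$
After $k$ steps it returns the multiset $\mathcal S_k=\{i_1,\dots,i_k\}$.

Our main lower bound covers a much larger class. A *$k$-neuron combination* is any vector $\sum_{i\in\mathcal S}w_i\sigma(\mathbf u_i)$ with $|\mathcal S|\le k$ and real weights $w_i$. This allows every selection rule, repeated neurons, and any refitting of the output layer.

## 3 How long must we wait for a small subnetwork?

We begin with a coarse bound that does not need orthogonality. Following [1], let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme singular values of $\Psi_0/\sqrt N$, where $(\Psi_0)_{ij}=\sigma(\mathbf a_{i,0}^\top\mathbf x_j)$.

**Theorem 1.** *Let Assumption 1 hold, let $\|\mathbf x_j\|\le1$, and suppose that w.h.p. $\lambda_{\min}\ge1/m$ and $\eta\le1/(2N\lambda_{\max}^2)$. Let the labels have independent uniform signs, and let $k=o(m/\log m)$. Then w.h.p. every subnetwork with at most $k$ distinct neurons satisfies*
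$$\mathcal L[f_{\mathcal S}(\cdot,\Theta_t)]\ge\big(\tfrac12-o(1)\big)\,\mathcal L[0]$$
*in each of the following cases:*

1. *for all $t\ge0$, if $|y_j|=m^{-1/2}$ and $\mathcal L[f]=\frac12\sum_j(f(\mathbf x_j)-y_j)^2$, as in [1];*
2. *for all $t\le e^{\sqrt N}$, if $|y_j|=1$ and $\mathcal L$ is the cross-entropy loss.*

The proof combines standard lazy-training and counting arguments, so we give it in Appendix A. It leaves open whether and when cross-entropy training succeeds. To decide this, we must follow the neurons after they leave the lazy regime.

### 3.1 Tracking the Neurons During Pre-training

If all the $g_j$ were equal, the neurons in (2) would interact only through their common speed. This motivates the following definition.

**Definition 1.** *The reference neuron $\bar{\boldsymbol\theta}_i(\tau)=(\bar b_i,\bar{\mathbf u}_i)$ solves*
$$\bar b_i'=\bar h_i:=\langle\mathbf e,\sigma(\bar{\mathbf u}_i)\rangle,\qquad \bar{\mathbf u}_i'=\frac{\bar b_i\,\sigma'(\bar{\mathbf u}_i)}{\sqrt m},\qquad \bar{\boldsymbol\theta}_i(0)=(0,\mathbf Z_i). \tag{4}$$

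The reference neurons are i.i.d., and (4) commutes with permutations of the examples. Let $T_\beta$ be the flow of $du/d\beta=\sigma'(u)$. Then
$$\bar u_{ij}=T_{\beta_i}(Z_{ij}),\qquad\text{where}\quad \beta_i(\tau)=\frac1{\sqrt m}\int_0^\tau\bar b_i .$$
We will use that $|T_\beta(u)-u|\le\delta|\beta|$ and $\frac d{d\beta}\sigma(T_\beta u)=\sigma'(T_\beta u)^2\ge0$.

Let $h_i=\langle\mathbf e,\sigma(\mathbf Z_i)\rangle$ be the initial correlation of neuron $i$ with the labels. Call the neuron *regular* if $|h_i|\le\log^{2/3}m$ and the averages over $j$ of $\sigma(Z_{ij})^2$ and $\sigma'(Z_{ij})^2$ lie within $m^{-1/4}$ of $v$ and $\nu^2$, respectively. By Hoeffding's inequality, a neuron is irregular with probability $m^{-\omega(1)}$. Thus w.h.p. all neurons are regular.

Put $B(\tau)=e^{\nu\tau}$, and define $\tau_{\max}$ by $B(\tau_{\max})=\sqrt m/\log m$.

**Lemma 1.** *Uniformly over regular neurons and $0\le\tau\le\tau_{\max}$,*
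$$\bar b_i=(1+o(1))\frac{h_i\sinh\nu\tau}{\nu},\qquad \bar h_i=(1+o(1))\,h_i\cosh\nu\tau,\qquad \beta_i=(1+o(1))\frac{h_i(\cosh\nu\tau-1)}{\nu^2\sqrt m}.$$
*In particular, $|\beta_i|=o(1)$ and $|\bar b_i|=o(\sqrt m)$.*

*Proof.* Drop the index $i$. If $h=0$, the neuron is stationary, so assume $h\ne0$. By (4), $\bar b''=q\bar b$, where $q=\frac1m\sum_j\sigma'(\bar u_j)^2$. Variation of constants gives
$$\bar b(\tau)=\frac{h\sinh\nu\tau}{\nu}+\int_0^\tau\frac{\sinh\nu(\tau-s)}{\nu}\,(q(s)-\nu^2)\,\bar b(s)\,ds. \tag{5}$$
The inequality $|\bar b(s)|\le2|h|\sinh(\nu s)/\nu$ holds for small $s$. As long as it holds, $|\beta|\le C|h|B/\sqrt m$ and $|q-\nu^2|\le m^{-1/4}+C|\beta|$. Hence
$$\int_0^\tau|q-\nu^2|\le C\log^{-1/3}m .$$
Since $\sinh x\sinh y\le\sinh(x+y)$ for $x,y\ge0$, the integral in (5) is $o(|h|\sinh\nu\tau)$. The inequality therefore persists up to $\tau_{\max}$, and the first formula follows. For the second, differentiate (5) and use $\cosh x\sinh y\le\cosh(x+y)$. For the third, integrate the first. ∎

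To relate $\tau$ to the number of iterations, consider the expected margin of the reference network,
$$F(\tau)=\frac N{\sqrt m}\,\mathbb E[\bar b_i\bar h_i].$$
For every neuron, regular or not, $(\bar b\bar h)'=\bar h^2+q\bar b^2\ge0$, and hence $(\bar h^2)'=2q\bar b\bar h\ge0$. Since $\mathbb Eh^2=v$, this gives
$$F'(\tau)\ge vN/\sqrt m\qquad\text{for all }\tau\ge0. \tag{6}$$
We may therefore define a deterministic time $\tau(t)$ by $F(\tau(t))=\log(1+t)$. We also define the horizon
$$t_{\max}=\exp\big(N\sqrt m/\log^3m\big).$$

Every neuron satisfies $|\bar h|\le\sqrt m$ and $|\bar b|\le\sqrt m\,\tau$, so irregular neurons contribute $o(\tau)$ to $\mathbb E[\bar b\bar h]$. Lemma 1 then gives $F(\tau)=(1+o(1))\frac{vN}{\nu\sqrt m}\sinh\nu\tau\cosh\nu\tau$ on $[0,\tau_{\max}]$. Consequently, for $t\le t_{\max}$,
$$\tau(t)\le\tau_{\max}-1,\qquad \cosh^2\nu\tau(t)=(1+o(1))\frac{\nu\sqrt m\,\log(1+t)}{vN}+O(1). \tag{7}$$

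**Theorem 2.** *W.h.p., for all $t\le t_{\max}$,*
$$\max_{i\in[N]}\big\|\boldsymbol\theta_{i,t}-\bar{\boldsymbol\theta}_i(\tau(t))\big\|\le m^{-5}.$$
*Moreover, for $1\le t\le t_{\max}$, the dense network misclassifies no example and has loss $O(m/t)$.*

The difficulty is that the margins grow polynomially in $N$ and $g_j$ depends on them exponentially. Even tiny relative differences between margins would make the $g_j$ very unequal. In Appendix B we show that gradient descent corrects such differences, and that the error accumulated over exponentially many iterations is amplified by only a polynomial factor.

### 3.2 Locating the Threshold

By Theorem 2, pre-training shifts the activations $\sigma(u_{ij})$ of neuron $i$ by $\nu^2\beta_i$ on average, and leaves noise of variance about $v$. The next lemma bounds how well any $k$ such neurons can separate the shift from the noise.

**Lemma 2.** *Fix $\gamma>0$ and $\rho\in(0,1)$, let $k\le m^{1-\gamma}$, and let $\epsilon_m\to0$. W.h.p. the following holds for every set $\mathcal S$ of $k$ neurons, every unit vector $\mathbf w\in\mathbb R^{\mathcal S}$, and all real numbers $(\beta_i)_{i\in\mathcal S}$ with*
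$$\max_i|\beta_i|\le\epsilon_m,\qquad \frac{\nu^4}{2v}\sum_{i\in\mathcal S}\beta_i^2\le(\rho+\epsilon_m)\log\frac mk.$$
*At least $m(k/m)^{\rho+o(1)}$ indices $j$ satisfy $\sum_{i\in\mathcal S}w_i\,\sigma(T_{\beta_i}Z_{ij})\le-1/m$.*

*Proof.* First fix $\mathcal S,\mathbf w,\boldsymbol\beta$ and $j$. The variables $\xi_i=\sigma(T_{\beta_i}Z_{ij})$ are independent and bounded by 1. Their means are $\mu_i=\nu^2\beta_i+O(\beta_i^2)$, and their variances are $v_i=v+o(1)$. Replacing $(w_i,\xi_i)$ by $(-w_i,-\xi_i)$ where needed, we may assume $w_i\ge0$. Put $X=\sum_iw_i\xi_i$.

Let $\lambda_i=(|\mu_i|+2/m)/v_i=o(1)$, and let $\mathbb Q$ be the product measure with density
$$L=\prod_i\big(1-\lambda_i(\xi_i-\mu_i)\big).$$
Then $\mathbb E_{\mathbb Q}\xi_i=\mu_i-\lambda_iv_i\le-2/m$. Since $\|\mathbf w\|_1\ge1$, also $\mathbb E_{\mathbb Q}X\le-2/m$. Under $\mathbb Q$, the variable $X$ has variance at least $v/2$ and fourth central moment at most $C$. Every centered variable $W$ satisfies $\Pr(W\le0)\ge(\mathbb EW^2)^2/(4\,\mathbb EW^4)$, so $\mathbb Q(X\le-2/m)\ge c$.

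Expanding the logarithm gives
$$\mathbb E_{\mathbb Q}\log L=(1+o(1))\sum_i\frac{\lambda_i^2v_i}2\le(\rho+o(1))\log\frac mk,\qquad \operatorname{Var}_{\mathbb Q}\log L\le C\sum_i\lambda_i^2=O(\log m).$$
By Chebyshev's inequality, $L\le(m/k)^{\rho+o(1)}$ with $\mathbb Q$-probability $1-o(1)$. Therefore
$$\Pr(X\le-2/m)=\mathbb E_{\mathbb Q}\big[L^{-1}\mathbf 1\{X\le-2/m\}\big]\ge p,\qquad p=(k/m)^{\rho+o(1)}.$$

These events are independent over $j$. By the Chernoff bound, at least $mp/2$ of them occur, except with probability $e^{-mp/8}$. Since $\rho<1$, we have $mp\ge km^{\Omega(1)}$.

Now take a union bound over all $\mathcal S$, all $\mathbf w$ in an $m^{-3}$-net of the sphere, and all admissible $\boldsymbol\beta$ with entries in $m^{-3}\mathbb Z$. There are $e^{O(k\log m)}$ such triples. A general triple can be rounded to one of these, with each $\beta_i$ rounded toward zero. This changes every sum by at most $C\sqrt k\,m^{-3}\le1/m$. ∎

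We can now prove the main result.

**Theorem 3.** *Fix $\gamma,\rho>0$, let $\log^4m\le k\le m^{1-\gamma}$, and define $t^\star$ by (1).*

1. *If $\rho<1$, then w.h.p., simultaneously for all $t\le(t^\star)^\rho$, every $k$-neuron combination of $\Theta_t$ misclassifies at least $m(k/m)^{\rho+o(1)}$ examples. In particular, its loss exceeds $k$.*
2. *If $\rho<1$ and $t=\lfloor(t^\star)^\rho\rfloor$, then w.h.p. some subnetwork of $\Theta_t$ with $k$ distinct neurons misclassifies at most $m(k/m)^{\rho-o(1)}$ examples.*
3. *If $\rho>1$ and $t$ is any prescribed integer in $[(t^\star)^\rho,t_{\max}]$, then w.h.p. some subnetwork of $\Theta_t$ with $k$ distinct neurons has loss at most $e^{-N/m}$.*

*Proof.* Since $k\ge\log^4m$, we have $\log t^\star=o(\log t_{\max})$. Thus Theorem 2 applies in all three parts. Write $\tau=\tau(t)$, which increases with $t$. By (1) and (7), at $t=(t^\star)^\rho+O(1)$,
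$$\cosh^2\nu\tau=(\rho+o(1))\,\frac{m\log(m/k)}{k\log(N/k)}. \tag{8}$$

*Part 1.* Fix a small $\kappa>0$. By Bernstein's inequality, the expected number of neurons with $h_i^2>2v(1+\kappa)\log(N/k)$ is at most $2k(k/N)^{\kappa/2}$. By regularity and Markov's inequality, the values $h_i^2$ of these neurons sum to $o(k)$ w.h.p. Letting $\kappa\to0$ slowly, we obtain
$$\max_{|\mathcal S|=k}\ \sum_{i\in\mathcal S}h_i^2\le(2+o(1))\,vk\log(N/k).$$
Together with Lemma 1 and (8), this shows that for every $\mathcal S$ and every $t\le(t^\star)^\rho$,
$$\frac{\nu^4}{2v}\sum_{i\in\mathcal S}\beta_i^2\le(1+o(1))\frac{\cosh^2\nu\tau}{2vm}\sum_{i\in\mathcal S}h_i^2\le(\rho+o(1))\log\frac mk .$$
So Lemma 2 applies to every nonzero combination of $k$ reference neurons, once its weights are normalized. By Theorem 2, passing to the true neurons changes each margin by at most $\delta\sqrt k\,m^{-5}<1/m$. The zero combination misclassifies every example. Finally, each error costs at least $\log2$, and $m(k/m)^{\rho+o(1)}\ge km^{\Omega(1)}$.

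*Part 2.* We use Cramér's theorem [16, §XVI.7]: for a standardized sum of $m$ i.i.d. bounded variables, the upper tail at $z$ is $1+o(1)$ times the standard Gaussian tail whenever $0\le z=o(m^{1/6})$. For $x$ of order $\sqrt{\log m}$, it gives
$$\Pr(x\le h_i\le x+1)=e^{-(1+o(1))x^2/(2v)}.$$
Call a neuron *strong* if it is regular and $h_i\in[x,x+1]$. We can choose $x^2=(2-o(1))\,v\log(N/k)$ so that a neuron is strong with probability at least $8k/N$. Then w.h.p. the first half of the network contains $k$ strong neurons. Given which indices are strong, these neurons are i.i.d., and their law is invariant under permutations of the examples.

Define
$$b^*=\frac{x\sinh\nu\tau}{\nu},\qquad Y_{ij}=\frac{\bar b_i\,\sigma(\bar u_{ij})}{b^*},\qquad \mu=\frac{x\cosh\nu\tau}{\sqrt m}=o(1).$$
For a strong neuron, the moments of $Y_{ij}$ do not depend on $j$, so we can compute them by averaging over $j$. Lemma 1 and regularity give
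$$|Y_{ij}|\le2,\qquad \mathbb EY_{ij}=\frac{\mathbb E[\bar b_i\bar h_i]}{b^*\sqrt m}=(1+o(1))\mu,\qquad \mathbb EY_{ij}^2=(1+o(1))v .$$
In both Parts 2 and 3, (8) gives $k\mu^2\ge(2\rho-o(1))\,v\log(m/k)$.

For a fixed $\kappa\in[0,\frac12)$, let $\mathcal S'$ consist of the first $\lceil(1-\kappa)k\rceil$ strong neurons. By Bernstein's inequality, for each $j$,
$$\Pr\Big(\sum_{i\in\mathcal S'}Y_{ij}\le\kappa k\mu+1\Big)\le\exp\Big(-(1-o(1))\frac{(1-2\kappa)^2k\mu^2}{2v}\Big)\le\Big(\frac km\Big)^{(1-2\kappa)^2\rho-o(1)}. \tag{9}$$
Since $b^*\to\infty$ and $|\bar b_i|\le\sqrt m$, Theorem 2 shows that every set $\mathcal S$ of $k$ neurons has true margins
$$y_jf_{\mathcal S}(\mathbf x_j,\Theta_t)=\frac{Nb^*}k\Big(\sum_{i\in\mathcal S}Y_{ij}+o(1)\Big). \tag{10}$$
Part 2 follows from (9) with $\kappa=0$, Markov's inequality and (10).

*Part 3.* The strong neurons may leave a few examples misclassified, and we use the remaining neurons to repair them. Choose $\kappa\in(0,\frac12)$ with $(1-2\kappa)^2\rho>1$. Let $\mathcal A$ be the set of examples for which the event in (9) occurs, and put $n=|\mathcal A|$. By the inequalities of Markov and Hoeffding, w.h.p.
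$$n\le km^{-\Omega(1)},\qquad \min_j\sum_{i\in\mathcal S'}Y_{ij}\ge-C\sqrt{k\log m}.$$

Condition on the first half of the network. Call a neuron in the second half a *helper* if it is regular and
$$\sum_{j\in\mathcal A}\sigma(Z_{ij})\ge\tfrac12\sqrt{vn},\qquad \sum_{j\notin\mathcal A}\sigma(Z_{ij})\ge\tfrac12\sqrt{v(m-n)},\qquad h_i\le C .$$
The first two events are independent. Each has probability at least $c$, by symmetry and the Paley–Zygmund inequality. The third fails with probability at most $v/C^2$. For large $C$, a neuron is therefore a helper with probability bounded below, and w.h.p. there are at least $k$ helpers. Let $\mathcal S''$ consist of the first $k-|\mathcal S'|$ of them.

A helper has $c\le h_i\le C$. By Lemma 1, $c/x\le\bar b_i/b^*\le C/x$ and $\beta_i\ge0$, so $\sigma(\bar u_{ij})\ge\sigma(Z_{ij})$. Its law is invariant under permutations within $\mathcal A$ and within the complement of $\mathcal A$. Averaging over each of these sets gives
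$$\mathbb EY_{ij}\ge\frac c{x\sqrt n}\quad(j\in\mathcal A),\qquad \mathbb EY_{ij}\ge0\quad(j\notin\mathcal A).$$
By Hoeffding's inequality, w.h.p. every sum $\sum_{i\in\mathcal S''}Y_{ij}$ is within $C\sqrt{k\log m}/x=O(\sqrt k)$ of its mean. For $\mathcal S=\mathcal S'\cup\mathcal S''$, we obtain
$$\sum_{i\in\mathcal S}Y_{ij}\ge\begin{cases}\kappa k\mu-O(\sqrt k),& j\notin\mathcal A,\\[2pt] \dfrac{c\kappa k}{x\sqrt n}-O(\sqrt{k\log m}),& j\in\mathcal A.\end{cases}$$
Both bounds exceed $\sqrt k$, because $k\mu=\Omega(\sqrt{k\log m})$ and $n\le km^{-\Omega(1)}$. By (10), all margins are at least $N/\sqrt m$. The loss is thus at most $me^{-N/\sqrt m}\le e^{-N/m}$. ∎

Let $t_k$ be the first iteration at which some subnetwork with $k$ neurons has loss below 1. Theorem 3 shows that $\log t_k/\log t^\star\to1$ in probability. Width therefore matters a great deal: doubling $N$ roughly squares the required pre-training. The transition is also abrupt. As $\rho$ rises from 0 to 1, the smallest number of errors falls from $m^{1-o(1)}$ to $km^{o(1)}$, and beyond $\rho=1$ it is zero.

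An upper limit on $k$ near $m$ is needed. Take $\omega_b=m^{-1/2}N^{-3/4}$ and $Cm\log m\le k\le cN$. At $t=0$, select $k$ neurons with $b_i\in[\omega_b,2\omega_b]$ and $h_i\ge\sqrt v/2$. By permutation invariance, $\mathbb E[b_i\sigma(Z_{ij})]\ge c\,\omega_b/\sqrt m$ for each selected neuron and each $j$. Hoeffding's inequality then makes all margins at least $cN^{1/4}/m$ w.h.p. So the required pre-training rises from zero to exponential as $k$ falls from $Cm\log m$ to $m^{1-\gamma}$.

### 3.3 Comparing with Greedy Forward Selection

The subnetworks in Theorem 3 rely on neurons with large output weights. Taken alone, such a neuron makes many confident mistakes, so the greedy rule (3) avoids it. We show that the rule selects only neurons that have barely moved. The next lemma says that such neurons carry almost no information about the labels.

**Lemma 3.** *Let $k\le m^{1-\gamma}$ for a fixed $\gamma>0$, and let $\epsilon_m\to0$. W.h.p., whenever $|\mathcal S|\le k$, $\mathbf w\in\mathbb R^{\mathcal S}$ and $\|\mathbf z-\sum_{i\in\mathcal S}w_i\sigma(\mathbf Z_i)\|_\infty\le\epsilon_m\|\mathbf w\|$, we have*
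$$\Big|\sum_jz_j\Big|\le o(1)\,\|\mathbf z\|_1,\qquad \|\mathbf z_-\|_1\ge\tfrac13\|\mathbf z\|_1\ge cm\|\mathbf w\|.$$

*Proof.* Assume $\|\mathbf w\|=1$ and put $\mathbf z^0=\sum_iw_i\sigma(\mathbf Z_i)$. For fixed $\mathcal S$ and $\mathbf w$, the entries of $\mathbf z^0$ are independent, and $\Pr(|z^0_j|\ge\sqrt v/2)\ge c$ by the Paley–Zygmund inequality. Hence $\|\mathbf z^0\|_1\ge cm$, except with probability $e^{-cm}$. The net from Lemma 2 makes this bound uniform in $\mathcal S$ and $\mathbf w$. By regularity,
$$\Big|\sum_jz^0_j\Big|=\sqrt m\,\Big|\sum_iw_ih_i\Big|\le\sqrt{mk}\,\log m=o(m).$$
Passing from $\mathbf z^0$ to $\mathbf z$ changes both quantities by $o(m)$. It remains to use $\|\mathbf z_-\|_1=\frac12\big(\|\mathbf z\|_1-\sum_jz_j\big)$. ∎

**Theorem 4.** *Fix $\gamma>0$. W.h.p., for all $t\le t_{\max}$ and all $k\le m^{1-\gamma}$, greedy forward selection applied to $\Theta_t$ returns a subnetwork with*
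$$\mathcal L[f_{\mathcal S_k}(\cdot,\Theta_t)]\ge(1-o(1))\,m\log2=(1-o(1))\,\mathcal L[0].$$

*Proof.* We first find a neuron with a tiny output weight. By symmetry, $\sqrt m\,h_i$ has the law of $A-A'$, plus one independent term $\sigma(Z)$ if $m$ is odd, where $A,A'\in[-m,m]$ are i.i.d. Partition $[-m,m]$ into $4m^7$ equal intervals. Then $A$ and $A'$ fall in the same interval with probability at least $1/(4m^7)$. Also $\Pr(|\sigma(Z)|\le m^{-6}/2)\ge cm^{-6}$. Thus $\Pr(|h_i|\le m^{-6})\ge cm^{-13}$, and w.h.p. some neuron $i_*$ has $|h_{i_*}|\le m^{-6}$.

By Lemma 1 and Theorem 2, $|b_{i_*,t}|\le2m^{-5}$ for all $t\le t_{\max}$. Hence $\ell(\boldsymbol\Phi_{i_*})\le3Nm^{-4}$.

Neuron $i_*$ is available at every step of (3). So $\ell(\mathbf z_1)\le\ell(\boldsymbol\Phi_{i_*})$, and for $r\ge2$ convexity gives
$$\ell\Big(\frac{\mathbf z_r}r\Big)\le\frac{r-1}r\,\ell\Big(\frac{\mathbf z_{r-1}}{r-1}\Big)+\frac1r\,\ell(\boldsymbol\Phi_{i_*}).$$
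It follows that $\ell(\mathbf z_r/r)\le3Nm^{-4}$ for all $r$. Since $\ell(\mathbf z)\ge\|\mathbf z_-\|_1$, we get $\|(\mathbf z_r)_-\|_1\le3Nm^{-3}$ for $r\le k$.

Call neuron $i$ *idle* if $|b_{i,t}|\le1/m$. By Lemma 1, $|\beta_i|\le C|\bar b_i|/\sqrt m$. With Theorem 2, this shows that an idle neuron satisfies $\|\mathbf u_{i,t}-\mathbf Z_i\|_\infty\le C/m$. Lemma 3 therefore applies to every combination of at most $k$ idle neurons. It also applies to every single neuron, idle or not, because $|\beta_i|=o(1)$.

Suppose that $i_1,\dots,i_{r-1}$ are idle. Lemma 3 gives $\|\mathbf z_{r-1}\|_1\le9Nm^{-3}$. Applying it again to the single neuron $i_r$ gives
$$cmN|b_{i_r,t}|\le\|(\boldsymbol\Phi_{i_r})_-\|_1\le\|(\mathbf z_r)_-\|_1+\|\mathbf z_{r-1}\|_1\le12Nm^{-3}.$$
So $i_r$ is idle. By induction, every selected neuron is idle.

Finally, put $\mathbf z=\mathbf z_k/k$ and $s=\|\mathbf z\|_1/m$. Jensen's inequality and Lemma 3 give
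$$\frac{\ell(\mathbf z)}m=\frac1m\sum_j\Big(\log\big(2\cosh\tfrac{z_j}2\big)-\frac{z_j}2\Big)\ge\log\big(2\cosh\tfrac s2\big)-o(1)\,s .$$
The infimum of the right side over $s\ge0$ is $\log2-o(1)$. ∎

In the range of Theorem 3, $\log t_{\max}/\log t^\star\ge ck/\log^3m$. Greedy forward selection thus needs at least $(t^\star)^{ck/\log^3m}$ iterations, although a subnetwork of the same size with exponentially small loss exists after $(t^\star)^{1+o(1)}$.

## 4 Related work

Greedy forward selection is due to Ye et al. [2], who bound its square loss in terms of the subnetwork size. Wolfe et al. [1] related such a bound to the number of pre-training iterations, and theirs is the closest work to ours. Both papers give sufficient conditions for the square loss. Our results do not contradict these theorems, but limit how far they can be extended.

Known obstructions to pruning mostly concern initialization. Malach et al. [5] show that neuron pruning of a random network is comparable in power to random features. They also show that it can fit a finite dataset, as in our observation for large $k$. Ferre' et al. [6] prove width lower bounds for approximating a ReLU by neuron pruning of a random network. Kumar et al. [7] show that a sparse robust interpolator needs a mask with large mutual information with the data, and they posit that training supplies this information. *These results do not determine how many iterations are needed, which Theorem 3 does up to a factor $1+o(1)$ in the exponent.*

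It is known that classification losses leave the kernel regime very slowly. Moroshko et al. [8] show that diagonal linear networks leave it only when the loss is exponentially small in a power of the initialization scale. The same mechanism underlies the exponential in (1). Lyu et al. [9] derive grokking from a related transition, and Chizat and Bach [10] characterize the limit of training for wide homogeneous networks. Merrill et al. [11] observe experimentally that sparse subnetworks emerge during grokking. Our threshold lies outside the kernel regime, since the tangent kernel has grown by a factor of order $m/k$. It also comes early in feature learning, since each pre-activation has moved by only $o(1)$.

Several of our tools are borrowed. Theorem 1 combines lazy-training estimates, as in [1, 12], with dichotomy counting in the style of Cover [13]. The comparison with independent neurons follows the propagation-of-chaos approach of mean-field analyses [14]. Boursier et al. [15] used orthogonal inputs to make two-layer dynamics tractable. Lemma 2 uses the classical change-of-measure method for lower bounds on tail probabilities.

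## 5 Conclusion

The logarithmic pre-training guarantee of [1] does not extend to subnetworks with substantially fewer neurons than examples. For orthonormal inputs and the cross-entropy loss, we determined the threshold that takes its place, including the leading constant in its exponent. The threshold is exponential in the width, and greedy forward selection does not attain it.

The sharp result assumes a smooth odd activation, a constant step size, a large polynomial width, and no fine-tuning of the first layer after pruning. It therefore makes no prediction for the narrower ReLU networks trained on MNIST in [1]. It does show that a logarithmic bound for $k\ll m$ needs further hypotheses, such as structure in the data or a limit on the width. The sharp threshold for correlated inputs remains open, as does the first time, if any, at which greedy forward selection succeeds.

## References

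1. C. R. Wolfe, F. Liao, Q. Wang, J. L. Kim, A. Kyrillidis. How much pre-training is enough to discover a good subnetwork? arXiv:2108.00259.
2. M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, Q. Liu. Good subnetworks provably exist: pruning via greedy forward selection. ICML, 2020.
3. J. Frankle, M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.
4. H. You et al. Drawing early-bird tickets: towards more efficient training of deep networks. ICLR, 2020.
5. E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.
6. D. Ferre', F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.
7. T. Kumar, K. Luo, M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. ICML, 2024.
8. E. Moroshko, S. Gunasekar, B. Woodworth, J. D. Lee, N. Srebro, D. Soudry. Implicit bias in deep linear classification: initialization scale vs training accuracy. NeurIPS, 2020.
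9. K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
10. L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
11. W. Merrill, N. Tsilivis, A. Shukla. A tale of two circuits: grokking as competition of sparse and dense subnetworks. arXiv:2303.11873.
12. Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
13. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers, 1965.
14. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
15. E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
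16. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

## Appendix A. Proof of Theorem 1

Let $\hat{\mathbf y}_t$ be the vector of dense outputs, $\mathcal L_t$ the dense loss, and $\mathbf r_t$ the gradient of the loss with respect to $\hat{\mathbf y}_t$. Put $\Lambda_t=\eta\sum_{s<t}\|\mathbf r_s\|_1$. W.h.p. $\max_i|b_{i,0}|\le N^{-3/4}$ and $\|\hat{\mathbf y}_0\|_\infty\le m^{-1/2}$. Then $\mathcal L_0\le2$ in case 1 and $\mathcal L_0\le m$ in case 2.

**The weights stay near their initial values.** We show by induction that the loss does not increase and that $\Lambda_t\le N^{-2/5}$. Suppose this holds up to time $t$. Then $\|\mathbf r_t\|_1\le m$, and $\eta\le m^2/N$ by hypothesis. Hence, up to time $t+1$,
$$|b_i|\le2N^{-2/5},\qquad\|\mathbf a_i-\mathbf a_{i,0}\|\le CN^{-4/5}. \tag{11}$$
Updating first the $b_i$ and then the $\mathbf a_i$, we deduce that
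$$\big\|\hat{\mathbf y}_{t+1}-\hat{\mathbf y}_t+\eta\,\Psi_0^\top\Psi_0\,\mathbf r_t\big\|_\infty\le CN^{1/5}\eta\,\|\mathbf r_t\|_1 .$$
Both losses are 1-smooth in the outputs, and $Nm^{-2}\mathbf I\preceq\Psi_0^\top\Psi_0\preceq(2\eta)^{-1}\mathbf I$. For large $C_0$, this gives
$$\mathcal L_{t+1}\le\mathcal L_t-\frac{\eta N}{4m^2}\|\mathbf r_t\|^2 .$$

In case 1, it follows that $\|\mathbf r_{s+1}\|\le(1-\eta N/(4m^2))\|\mathbf r_s\|$ for $s\le t$. Hence $\Lambda_{t+1}\le Cm^3/N$.

In case 2, an example with loss $\ell_j$ has $|r_j|=1-e^{-\ell_j}$. Thus $\mathcal L_s/(1+m)\le\|\mathbf r_s\|_1\le\mathcal L_s$, and
$$\log\mathcal L_s-\log\mathcal L_{s+1}\ge\frac{N}{8m^4}\,\eta\|\mathbf r_s\|_1 .$$
The steps with $\mathcal L_{s+1}\ge e^{-\sqrt N}$ therefore contribute at most $Cm^4N^{-1/2}$ to $\Lambda_{t+1}$. The step that crosses this level contributes at most $\eta m$. The later steps contribute at most $2\eta$ in total, since $t\le e^{\sqrt N}$. In both cases $\Lambda_{t+1}\le N^{-2/5}$, which closes the induction.

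**Counting sign patterns.** By (11), the output of any subnetwork with at most $k$ distinct neurons is within $CN^{-1/5}$, in each coordinate, of a vector $\mathbf z$ spanned by $k$ rows of $\Psi_0$. By Sauer's lemma, such vectors produce at most $N^k(m+1)^k=e^{o(m)}$ sets $\{j:z_j>0\}$.

These sets do not depend on the labels. By Hoeffding's inequality and a union bound, w.h.p. each of them differs from $\{j:y_j>0\}$ in at least $(\frac12-o(1))m$ places. At each such place $y_jz_j\le0$, so the subnetwork incurs loss at least $(1-o(1))\mathcal L[0]/m$ there. ∎

## Appendix B. Proof of Theorem 2

### B.1 Estimating the Kernel

Let $\Psi(\Theta)=(\sigma(u_{ij}))_{ij}$, so that $\mathbf f(\Theta)=\Psi^\top\mathbf b$. Let $\mathbf J$ be the Jacobian of $\mathbf f$. The tangent kernel is
$$\mathbf H(\Theta)=\mathbf J\mathbf J^\top=\Psi^\top\Psi+\operatorname{diag}\Big(\sum_ib_i^2\,\sigma'(\mathbf u_i)^2\Big).$$
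Write $\mathbf P=\mathbf I-\mathbf e\mathbf e^\top$, and let $M(\Theta)=\langle\mathbf e,\mathbf f\rangle/\sqrt m$ be the average margin. A bar denotes evaluation at the reference network $\bar\Theta(\tau)$.

**Lemma 4.** *W.h.p. the following holds for all $\tau\le\tau_{\max}$ and all $\Theta$ with $\max_i\|\boldsymbol\theta_i-\bar{\boldsymbol\theta}_i(\tau)\|\le1/m$. Put $B=B(\tau)$ and $E^2=\frac1N\sum_i\|\boldsymbol\theta_i-\bar{\boldsymbol\theta}_i(\tau)\|^2$. Then:*

- *(a) $cNB^2\,\mathbf I\preceq\mathbf H\preceq CNB^2\,\mathbf I$;*
- *(b) $\|(\mathbf H-\bar{\mathbf H})\mathbf e\|+|M-\bar M|\le CNBE$;*
- *(c) $\|\mathbf P\bar{\mathbf H}\mathbf e\|\le m^2\sqrt N$ and $|\bar M-F(\tau)|\le m^2\sqrt N$.*

*Proof.* (a) We have $\mathbb E\,\sigma(\mathbf Z_i)\sigma(\mathbf Z_i)^\top=v\mathbf I$ and $\mathbb E[h_i^2\sigma'(Z_{ij})^2]\ge(1-1/m)v\nu^2$. Since $N\ge m^{C_0}$, Hoeffding's inequality shows that w.h.p. the singular values of $\Psi(\Theta_0)$ lie in $[\sqrt{vN}/2,\,2\sqrt{vN}]$, and
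$$\sum_ih_i^2\le2vN,\qquad\min_j\sum_ih_i^2\,\sigma'(Z_{ij})^2\ge v\nu^2N/2 .$$
Lemma 1 then gives
$$\|\Psi-\Psi(\Theta_0)\|_F\le C\sqrt N\big(\cosh\nu\tau-1+1/m\big),\qquad\|\Psi\|,\ \|\mathbf b\|\le C\sqrt N B. \tag{12}$$
This proves the upper bound. It also gives $\Psi^\top\Psi\succeq cN\mathbf I$ when $\tau$ is below a small constant $\tau_0$.

For $\tau\ge\tau_0$, use $b_i=(1+o(1))h_i\sinh(\nu\tau)/\nu+O(1/m)$ and $\sigma'(u_{ij})^2=\sigma'(Z_{ij})^2+o(1)$. These show that $\sum_ib_i^2\sigma'(u_{ij})^2\ge cNB^2$ for every $j$.

(b) The bounds (12) also hold at $\bar\Theta(\tau)$. Moreover, $\|\Psi-\bar\Psi\|_F\le\delta\sqrt NE$ and $\|\mathbf b-\bar{\mathbf b}\|\le\sqrt NE$. Hence $\|\Psi^\top\Psi-\bar\Psi^\top\bar\Psi\|$ and $\|\mathbf f-\bar{\mathbf f}\|$ are at most $CNBE$. The diagonal term contributes to $\|(\mathbf H-\bar{\mathbf H})\mathbf e\|$ at most
$$\delta^2\sum_i|b_i^2-\bar b_i^2|+2\delta^2\sum_i\frac{\bar b_i^2}{\sqrt m}\|\mathbf u_i-\bar{\mathbf u}_i\|\le CNBE,$$
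by the Cauchy–Schwarz inequality and $|\bar b_i|\le\sqrt m$.

(c) We have $\bar{\mathbf H}\mathbf e=\sum_i\mathbf X_i(\tau)$, where
$$\mathbf X_i=\bar h_i\,\sigma(\bar{\mathbf u}_i)+\bar b_i^2\,\sigma'(\bar{\mathbf u}_i)^2/\sqrt m .$$
These vectors are i.i.d., and permutation invariance gives $\mathbf P\,\mathbb E\mathbf X_i=0$. The deterministic bounds $|\bar h_i|\le\sqrt m$ and $|\bar b_i|\le\sqrt m\,\tau$ imply $\|\mathbf X_i(0)\|+\|\mathbf X_i'(\tau)\|\le Cm(1+\tau)^3$. Bound the supremum below by the value at 0 plus the integral of the norm of the derivative. Taking second moments then gives
$$\mathbb E\sup_{\tau\le\tau_{\max}}\Big\|\sum_i(\mathbf X_i-\mathbb E\mathbf X_i)\Big\|\le Cm\sqrt N\log^4m .$$
By Markov's inequality, the supremum is at most $m^2\sqrt N$ w.h.p., which proves the first claim. The second follows by integrating $\bar M'=\langle\mathbf e,\sum_i\mathbf X_i\rangle/\sqrt m$, since $F=\mathbb E\bar M$ and $\bar M(0)=0$. ∎

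### B.2 Proving Theorem 2

We work on the event of Lemma 4. We also assume $\max_i|b_{i,0}|\le N^{-3/4}$ and $\|\mathbf f_0\|\le\zeta$, where $\zeta=m^2N^{-1/4}$. Both hold w.h.p., the latter because $\mathbb E\|\mathbf f_0\|^2\le mN\omega_b^2\le N^{-1/2}$.

Decompose the vector $\mathbf g$ in (2) as
$$\eta\,\mathbf g_t=\varepsilon_t(\mathbf e+\boldsymbol\xi_t),\qquad\boldsymbol\xi_t\perp\mathbf e,\qquad 0<\varepsilon_t\le\sqrt m/N .$$
Set $s_t=\sum_{r<t}\varepsilon_r$, $B_t=B(s_t)$, $M_t=M(\Theta_t)$ and $\mathbf p_t=\mathbf P\mathbf f_t$. Let $E_t$ and $D_t$ be the root mean square and the maximum, over $i$, of $\|\boldsymbol\theta_{i,t}-\bar{\boldsymbol\theta}_i(s_t)\|$. Finally, put
$$\hat E_t=\zeta+\max_{r\le t}E_r/B_r .$$

We prove by induction on $t\le t_{\max}$ that
$$s_t\le\tau_{\max}-\tfrac12,\qquad D_t\le\tfrac1m,\qquad\|\mathbf p_t\|\le\tfrac1m,\qquad M_t\ge2\nu s_t-1. \tag{13}$$
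This holds at $t=0$. Suppose it holds up to time $t$, where $t+1\le t_{\max}$. Then $s_{t+1}\le\tau_{\max}$.

**Step 1: the margins stay nearly equal.** Define $\alpha_t=\varepsilon_tNB_t^2/\sqrt m$. This equals $\eta_0B_t^2$ times the average of the $g_j$. By (13),
$$c\eta_0B_t^2e^{-M_t}\le\alpha_t\le C\eta_0B_t^2e^{-M_t}\le C\eta_0. \tag{14}$$
Expanding $g_j=1/(1+e^{M_t+p_j})$ in $p_j$ gives
$$\sqrt m\,\boldsymbol\xi_t=-\chi_t\,\mathbf p_t+O(\|\mathbf p_t\|^2),\qquad\chi_t=\frac1{1+e^{-M_t}}\in[\tfrac14,1]. \tag{15}$$

The parameter update is $\varepsilon_t\mathbf J^\top(\mathbf e+\boldsymbol\xi_t)$. By Lemma 4(a), its squared norm is at most $C\varepsilon_t^2NB_t^2$. Throughout the step $|b_i|\le\sqrt m$, so the second derivative of $(b,\mathbf u)\mapsto b\,\sigma(\mathbf u)$ has norm at most $C\sqrt m$. Therefore
$$\mathbf f_{t+1}=\mathbf f_t+\varepsilon_t\mathbf H(\Theta_t)(\mathbf e+\boldsymbol\xi_t)+\mathbf R_t,\qquad\|\mathbf R_t\|\le C\alpha_tm^{3/2}/N. \tag{16}$$
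Taking the inner product with $\mathbf e$ and using Lemma 4(a), we get
$$c\alpha_t\le M_{t+1}-M_t\le C\alpha_t. \tag{17}$$

Now apply $\mathbf P$ to (16) and substitute (15). On $\mathbf e^\perp$, the matrix $\chi_t\varepsilon_t\mathbf P\mathbf H\mathbf P/\sqrt m$ has eigenvalues in $[c\alpha_t,C\alpha_t]$. By (14), this interval lies in $[0,1]$ when $\eta_0$ is small. The quadratic term in (15) contributes $O(\alpha_t\|\mathbf p_t\|/m)$, which the contraction absorbs. By Lemma 4(b) and (c),
$$\varepsilon_t\|\mathbf P\mathbf H\mathbf e\|\le\varepsilon_t\big(CNB_tE_t+m^2\sqrt N\big)\le C\alpha_t\sqrt m\,\hat E_t .$$
Altogether,
$$\|\mathbf p_{t+1}\|\le(1-c\alpha_t)\|\mathbf p_t\|+C\alpha_t\sqrt m\,\hat E_t .$$
The same recursion holds at all earlier times. Since $\hat E$ is nondecreasing and $\|\mathbf p_0\|\le\zeta$, we conclude that
$$\|\mathbf p_t\|,\ \|\mathbf p_{t+1}\|\le C\sqrt m\,\hat E_t,\qquad\|\boldsymbol\xi_t\|\le C\hat E_t. \tag{18}$$

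**Step 2: the neurons follow the reference flow.** Let $V$ be the vector field in (4), and let $\mathbf J_i$ be the block of $\mathbf J$ belonging to neuron $i$. Then
$$\boldsymbol\theta_{i,t+1}=\boldsymbol\theta_{i,t}+\varepsilon_tV(\boldsymbol\theta_{i,t})+\varepsilon_t\mathbf J_i^\top\boldsymbol\xi_t .$$
On the set $|b|\le\sqrt m$, the field $V$ is $C$-Lipschitz and has norm at most $C\sqrt m$. An Euler step of length $\varepsilon_t$ for (4) thus has error at most $C\sqrt m\,\varepsilon_t^2\le\varepsilon_t\zeta$. We also have $\|\mathbf J\|\le C\sqrt NB_t$ and $\|\mathbf J_i\|\le C\sqrt m$. With (18), these bounds give
$$E_{t+1}\le(1+C\varepsilon_t)E_t+C\varepsilon_tB_t\hat E_t,\qquad D_{t+1}\le(1+C\varepsilon_t)D_t+C\varepsilon_t\sqrt m\,\hat E_t .$$
Dividing the first inequality by $B_{t+1}\ge B_t$ gives $\hat E_{t+1}\le(1+C\varepsilon_t)\hat E_t$.

The increments $\varepsilon_r$ sum to at most $\tau_{\max}\le C\log m$, however many iterations have been made. Hence
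$$\hat E_{t+1}+D_{t+1}+\|\mathbf p_{t+1}\|\le m^CN^{-1/4}. \tag{19}$$
The exponent $C$ depends only on $\sigma$ and $\omega_a$. For large $C_0$, this proves the second and third claims of (13) at time $t+1$. The fourth follows from (17), since $c\alpha_t\ge c\,\varepsilon_tN/\sqrt m\ge2\nu\varepsilon_t$.

**Step 3: the time $s_t$ is close to $\tau(t)$.** By (14) and (17), for every $r\le t$,
$$c\eta_0\le e^{M_{r+1}}-e^{M_r}\le Cm. \tag{20}$$
Summing over $r$ gives $M_{t+1}=\log(t+2)+O(\log m)=F(\tau(t+1))+O(\log m)$. On the other hand, Lemma 4(b), (c) and (19) give $|M_{t+1}-F(s_{t+1})|\le m^CN^{3/4}$. By (6),
$$|s_{t+1}-\tau(t+1)|\le m^CN^{-1/4}. \tag{21}$$
Together with (7), this proves the first claim of (13) at time $t+1$ and closes the induction.

Since $\|V\|\le C\sqrt m$, (19) and (21) give
$$\max_i\|\boldsymbol\theta_{i,t}-\bar{\boldsymbol\theta}_i(\tau(t))\|\le m^CN^{-1/4}\le m^{-5}$$
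for large $C_0$. Finally, every dense margin is at least $M_t-1/m$, and (20) gives $e^{M_t}\ge1-o(1)+c\eta_0t$. For $t\ge1$, all dense margins are therefore positive and the dense loss is $O(m/t)$. ∎
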